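\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tl}{\xrightarrow{\mathcal{L}}}
\newcommand{\tp}{\xrightarrow{\Prob}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Optimal comparison of an estimable parameter\\ in many samples of arbitrary sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether the expectation of a kernel is the same in $k$ populations can be tested through an unbiased estimator of its variance across populations. The available large-$k$ theory requires comparable sample sizes, a non-degenerate kernel and alternatives of a prescribed form. This paper removes the three requirements. A Berry--Esseen bound with absolute constants is proved for every square integrable kernel, together with a necessary and sufficient condition for asymptotic normality when no population dominates. A new variance estimator gives a test whose level obeys a similar bound, and whose asymptotic power is described by one formula for all configurations of the parameters. Lower bounds show that the detection rate is optimal, also for degenerate kernels, and that the power is optimal including its constant for means and for non-degenerate kernels with growing samples. The results on level and power are extended to vector-valued parameters.
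\end{abstract}

\section{Introduction}

The one-way analysis of variance was designed for a few groups with many observations in each. When the groups are numerous and may be small, its null distribution changes and the group variances cannot be estimated consistently. For means, this situation was studied by Boos and Brownie (1995) and, under heteroscedasticity, by Akritas and Papadatos (2004). Kline et al.\ (2020) treat unbiased estimators of quadratic forms in general linear models. There are also many-sample tests for densities (Zhan and Hart, 2014), functional means (Jim\'enez-Gamero and Franco-Pereira, 2021) and large covariance matrices (Mei et al., 2024).

The work closest to ours is that of Romero-Madro\~nal, Sillero-Denamiel and Jim\'enez-Gamero (2025), henceforth RSJ. They test $H_0:\theta_1=\dots=\theta_k$, where $\theta_i$ is the expectation in population $i$ of a real kernel of degree $m$. Their Theorem 1 asserts that an unbiased estimator $T_k$ of $D_k=k^{-1}\sum_i(\theta_i-\overline\theta)^2$ is asymptotically normal. It assumes bounded second moments, sample sizes of a common order $n_0$, and uniform non-degeneracy. Under alternatives, it requires $D_k\ge ck^{-\eta}$ for some $\eta<1$ and $\max_i(\theta_i-\overline\theta)^2=O(D_k)$. Their studentized test also needs $n_0/k\to0$ and higher moments, and unbalanced data are handled by subsampling. More recently, Guerre and Wang (2026) justified a Cochran-type test for many general estimators, with eighth moments and comparable, diverging group sizes. Romero-Madro\~nal et al.\ (2026) consider vector parameters and missing data for a fixed number of populations.

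Here we study a weighted version of $T_k$, which contains the statistic of RSJ. Theorem~\ref{th:clt} bounds its distance to normality with no restriction on the sample sizes $n_i\ge2m$, the degree, the degeneracy or the alternative. It also identifies Lindeberg's condition as necessary and sufficient when no population dominates. This condition does not follow from the hypotheses of Theorem 1 of RSJ, which needs a small correction (Remark~\ref{rem:counter}). Theorems~\ref{th:level} and~\ref{th:power} give the level and the power of a new studentized test. It detects alternatives, such as one outlying population, against which the power of the RSJ test tends to zero. Theorem~\ref{th:lower} gives the corresponding lower bounds for all tests. Theorem~\ref{th:vector} treats vector-valued parameters, a problem left open by RSJ.

The main tool is a variance inequality for $U$-statistics (Lemma~\ref{lem:key}), obtained by writing their second moments as complex Gaussian integrals. The underlying norm on polynomials is classical (Bargmann, 1961). For lower bounds on the norm of a product, see Beauzamy et al.\ (1990) and Aldaz et al.\ (2024). Projecting the statistic onto whole samples follows Akritas and Papadatos (2004) and RSJ, and the normal approximations rest on Chen and Shao (2007). The lower bounds adapt the usual mixture arguments for Gaussian sequence models (Ingster and Suslina, 2003; Laurent et al., 2012).

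Section~\ref{s:stat} defines the statistic and Section~\ref{s:dist} gives its distribution. The test is built in Section~\ref{s:var}, and its power is examined in Section~\ref{s:power}. Section~\ref{s:vec} deals with vector parameters and Section~\ref{s:concl} concludes. Proofs are in Section~\ref{s:proofs}, and the classical results they use are listed in the Appendix.

\section{Test statistic}\label{s:stat}

Let $k\ge2$ and let $\bm X_1,\dots,\bm X_k$ be independent samples, where $\bm X_i$ consists of $n_i\ge2m$ independent observations with law $P_i$ on a measurable space. Put $N=\sum_in_i$. Let $h$ be a real symmetric kernel of degree $m$, square integrable under each $P_i^m$, and let $\theta_i=\int h\,dP_i^m$. We exclude the trivial case in which $h$ is almost surely constant in every population. Fix weights $w_i>0$ with $\sum_iw_i=1$. Unless stated otherwise, all these objects, including $h$ and $m$, may depend on $k$. Limits are taken as $k\to\infty$, and $\asymp$ means that a ratio is bounded away from $0$ and $\infty$, uniformly in $i$ and $k$.

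For a kernel $F$, not necessarily symmetric, $U_n(F)$ denotes its average over all ordered tuples of distinct members of a sample of size $n$. We write $F\otimes F'$ for the product of two kernels on disjoint arguments. From $\bm X_i$ we compute $\widehat\theta_i=U_{n_i}(h)$ and $\widehat{\theta_i^2}=U_{n_i}(h\otimes h)$. With $\overline\theta=\sum_iw_i\theta_i$ and $\omega_i=w_i(1-w_i)$, define
\[
D_k=\sum_iw_i(\theta_i-\overline\theta)^2=\sum_{i<j}w_iw_j(\theta_i-\theta_j)^2,
\qquad
T_k=\sum_i\omega_i\widehat{\theta_i^2}-\sum_{i\ne j}w_iw_j\widehat\theta_i\widehat\theta_j .
\]
Then $\E T_k=D_k$, which vanishes exactly under $H_0$. Equal weights give the statistic of RSJ. The analysis of variance weights $w_i=n_i/N$ are suited to unbalanced data.

The fluctuations of $T_k$ are expressed through
\[
e_i=\widehat\theta_i-\theta_i,\qquad v_i=\E e_i^2,\qquad
Q_i=U_{n_i}\{(h-\theta_i)\otimes(h-\theta_i)\}=\widehat{\theta_i^2}-2\theta_i\widehat\theta_i+\theta_i^2 .
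\]
The centred variables $Q_i$ and $e_i$ are correlated in general. The next inequality shows that they never cancel, whatever the degree and the degeneracy of $h$.

\begin{lemma}\label{lem:key}
For every real $t$, $\V(Q_i+2te_i)\ge v_i^2+2t^2v_i$.
\end{lemma}

\section{Asymptotic distribution}\label{s:dist}

Let $\delta_i=\theta_i-(1-w_i)^{-1}\sum_{j\ne i}w_j\theta_j=(\theta_i-\overline\theta)/(1-w_i)$, and set
\[
\xi_i=\omega_i(Q_i+2\delta_ie_i),\qquad s_i^2=\E\xi_i^2,\qquad s^2=\sum_is_i^2 .
\]
The $\xi_i$ are independent and centred, and $s>0$ by Lemma~\ref{lem:key}. With $r_i=w_i/(1-w_i)$ and $\pi_i=r_i\sum_{j\ne i}r_j$, let
\[
\lambda^2=\frac1{s^2}\sum_i\pi_is_i^2,\qquad
\beta=\sum_i\E\min\{|\xi_i/s|^2,|\xi_i/s|^3\}.
\]
Lindeberg's condition for the variables $\xi_i/s$ is equivalent to $\beta\to0$.

\begin{lemma}\label{lem:dec}
We have $T_k=D_k+\sum_i\xi_i-R$, where $R=\sum_{i\ne j}w_iw_je_ie_j$ satisfies $\E R^2\le2\lambda^2s^2$. Moreover, $\lambda^2\le2\max_is_i^2/s^2$, and $\lambda^2=1/(k-1)$ for equal weights.
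\end{lemma}

\begin{theorem}\label{th:clt}
(a) For every $k\ge2$,
\[
\sup_x\big|\Prob\{(T_k-D_k)/s\le x\}-\Phi(x)\big|\le6.1\beta+(2+\sqrt2)\lambda .
\]
For equal weights the right-hand side is at most $20\beta$.

(b) If $\beta\to0$, then $(T_k-D_k)/s\tl\mathcal N(0,1)$. If $\max_is_i/s\to0$, the converse also holds.
\end{theorem}

\begin{remark}\label{rem:counter}
RSJ standardize with the variables $L_{ik}=Q_i+2(\theta_i-\overline\theta)e_i$. For equal weights $k\xi_i=L_{ik}-Q_i/k$, and Lemma~\ref{lem:key} gives $\|Q_i\|_2\le(1+\sqrt2)\|L_{ik}\|_2$. Their normalizing constant is therefore $s\{1+O(1/k)\}$.

Bounded second moments do not suffice for normality. Take $h(x)=x$ and $n_i=2$, and let $P_i$ put mass $1/(2i^2)$ at each of $\pm i$ and the rest at $0$. All hypotheses of Theorem 1 of RSJ hold, and $s\sim k^{-1/2}$. Yet almost surely only finitely many observations are non-zero, so $T_k/s\to0$. The gap is in their Lemma 5, where Lindeberg's condition is checked separately for each $i$. Their test is not affected, since it is studied under a higher moment condition.
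\end{remark}

\begin{remark}
The order of the bound $20\beta$ is attained. Take equal weights, $h(x)=x$, $n_i=2$, observations that are random signs, and $k$ even, so that $\beta=k^{-1/2}$. Given $\sum_iQ_i=0$, the variable $B=\sum_ie_i$ is a sum of $k/2$ independent signs and $k^2T_k=k/2-B^2$. For fixed $a\in(0,1)$ and large $k$, the event $\{\sum_iQ_i=0,\ B^2\le ak\}$ has probability at least $c\sqrt{a/k}$, with $c$ absolute. It confines $T_k/s$ to an interval of length $2a/\sqrt k$. Taking $a$ small shows that the distance in (a) is at least of order $k^{-1/2}$.
\end{remark}

We now give conditions on the kernel under which $\beta$ is easily controlled. Let $f_{i1},\dots,f_{im}$ be the Hoeffding components of $h$ under $P_i$ (see the Appendix), and put $\sigma_i^2=\E f_{i1}^2$.

\begin{assumption}\label{ass}
The kernel is fixed and one of the following holds.
\begin{itemize}
\item[(i)] The variables $(h-\theta_i)^2$, under $P_i^m$, are uniformly integrable, and $\inf_{i,k}\sigma_i^2>0$.
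\item[(ii)] The $P_i$ belong to a fixed finite set of laws, under each of which $0<\V(h)<\infty$.
\end{itemize}
\end{assumption}

Case (ii) allows any order of degeneracy. Put $u_i=\omega_iv_i$ and $b_i=\omega_i\delta_i^2$.

\begin{proposition}\label{pr:ui}
Under Assumption~\ref{ass}, $\E Q_i^2\asymp v_i^2$ and $s_i^2\asymp u_i^2+u_ib_i$. The variables $(Q_i+2te_i)/\|Q_i+2te_i\|_2$ have uniformly integrable squares, over all $i$, $k$, $n_i\ge 2m$ and $t\in\mathbb R$. They are bounded in $L^p$, $p>2$, if the variables $h-\theta_i$ are.
\end{proposition}

\begin{corollary}\label{cor:clt}
Under Assumption~\ref{ass}, $\max_is_i/s\to0$ implies $(T_k-D_k)/s\tl\mathcal N(0,1)$. If the $h-\theta_i$ are bounded in $L^3$, then $\beta+\lambda=O(\max_is_i/s)$. In case (i), if $w_i\asymp n_i/N$, then
\[
\max_i\frac{s_i^2}{s^2}\le C\,\frac{1+\max_in_i(\theta_i-\overline\theta)^2}{k+ND_k}.
\]
\end{corollary}

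The last bound is $O(1/k)$ for all the designs and alternatives of RSJ, so their theorem holds once uniform integrability is added. Under $H_0$, with $w_i=n_i/N$, it is $O(1/k)$ for arbitrary sample sizes.

\section{Variance estimation}\label{s:var}

The scale needed for testing is that of $\zeta_i=\omega_iQ_i$. Define
\[
\tau_i^2=\E\zeta_i^2,\qquad \tau^2=\sum_i\tau_i^2,\qquad \mu=\max_i\frac{\tau_i}{\tau},\qquad
\Lambda(t)=\frac1{\tau^2}\sum_i\E\{\zeta_i^2I(|\zeta_i|>t\tau)\}.
\]
These quantities involve only the centred kernels $h-\theta_i$. Under $H_0$, $\zeta_i=\xi_i$ and $\tau=s$.

The number $b_i$ is the decrease of the weighted sum of squares $D_k$ when population $i$ is deleted. Writing $M_i=\sum_{j\ne i}w_j\widehat\theta_j$, an unbiased estimator of $b_i$ is
\[
y_i=\omega_i\widehat{\theta_i^2}-2w_i\widehat\theta_iM_i
+r_i\Big[M_i^2-\sum_{j\ne i}w_j^2\big\{(\widehat\theta_j)^2-\widehat{\theta_j^2}\big\}\Big].
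\]
Given the $U$-statistics, $y=(y_1,\dots,y_k)$ is computed in $O(k)$ operations. Its Euclidean norm $|y|$ is a jackknife estimator of $\tau$, but a few outlying populations inflate it. We therefore clip it, in the spirit of Proposal 2 of Huber (1964). For $\eps\in(0,1]$, let
\[
\widehat\tau=\max\Big\{x\ge0:\ \sum_i\min(y_i^2,\eps^2x^2)\ge x^2\Big\}.
\]
Note that $\widehat\tau=|y|$ whenever $\max_i|y_i|\le\eps|y|$. Fix $\alpha\in(0,1/2)$ and write $z=\Phi^{-1}(1-\alpha)$. The proposed test rejects $H_0$ when $T_k>z\widehat\tau$.

\begin{theorem}\label{th:level}
There is a constant $C_\alpha$, depending only on $\alpha$, such that under $H_0$
\begin{align*}
|\Prob(T_k>z|y|)-\alpha|&\le C_\alpha(\beta+\lambda),\\
|\Prob(T_k>z\widehat\tau)-\alpha|&\le C_\alpha\big[\beta+\lambda+\eps^{-2}\{\Lambda(\eps/4)+\lambda^2\}\big].
\end{align*}
\end{theorem}

For equal weights the first bound is $O(\beta)$, as for Student's statistic of independent variables (Bentkus et al., 1996).

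Lemma~\ref{lem:key} also widens the validity of the original test. Its statistic is $\mathcal T_k=\sqrt k\,T_k/S$, with equal weights, where $S^2$ is the sample variance of the variables $\widehat l_i=\widehat{\theta_i^2}-2\widehat\theta_i\,k^{-1}\sum_j\widehat\theta_j$. In particular, $n_0/k\to0$ is not needed for its level.

\begin{proposition}\label{pr:rsj}
If the weights are equal, $H_0$ holds and $\beta\to0$, then $\mathcal T_k\tl\mathcal N(0,1)$.
\end{proposition}

\section{Asymptotic power}\label{s:power}

No condition on $\theta_1,\dots,\theta_k$ is imposed in the next theorem.

\begin{theorem}\label{th:power}
(a) If $\eps z\le1/4$ and $D_k>0$, then $\Prob(T_k\le z\widehat\tau)\le C_\alpha\,\tau/D_k$.

(b) If $\eps\to0$ and $\Lambda(\eps/4)\to0$, then
\begin{equation}\label{eq:power}
\Prob(T_k>z\widehat\tau)-\Phi(D_k/\tau-z)\to0 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:power}
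Under Assumption~\ref{ass}, \eqref{eq:power} holds if $\eps\to0$ and $\mu/\eps\to0$. In case (i), take $w_i\asymp n_i/N$ and $\eps=1/\log k$. Then, for any sample sizes, \eqref{eq:power} holds and $\tau\asymp\sqrt k/N$. If in addition the $h-\theta_i$ are bounded in $L^p$ for some $p>3$, the rejection probability under $H_0$ is $\alpha+O(k^{-1/2})$.
\end{corollary}

In the latter setting the test is consistent if and only if $ND_k/\sqrt k\to\infty$. This single condition contains the five cases in Theorem 2 of RSJ.

\begin{remark}
The test based on $\mathcal T_k$ does not satisfy \eqref{eq:power}. Let $h(x)=x$, $P_1=\mathcal N(1,1)$, $P_i=\mathcal N(0,1)$ for $i>1$, and $n_i=n=\lceil k^{3/4}\rceil$. Then $D_k/\tau\asymp k^{1/4}$, so the power of the proposed test tends to $1$. On the other hand, $kT_k\tp1$, $\widehat l_1\tp1$ and $\sum_{i>1}\widehat l_i^{\,2}=O_{\Prob}(k/n^2+1/n)$. Hence $kS^2\tp1$ and $\mathcal T_k\tp1$. The power of that test tends to $0$ whenever $z>1$, for instance at the $5\%$ and $10\%$ levels.
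\end{remark}

We turn to optimality. Under Assumption~\ref{ass}(i), put $a_i=\omega_im^2\sigma_i^2\binom{n_i}2^{-1/2}$ and $\tau_*^2=\sum_ia_i^2$. In the next theorem an \emph{alternative array} consists of laws $P_i'$ with $1/2\le dP_i'/dP_i\le3/2$. The kernel, sizes and weights are unchanged, and primes mark quantities computed under the $P_i'$.

\begin{theorem}\label{th:lower}
Let $(P_i)$ satisfy $H_0$, Assumption~\ref{ass} and $\mu\to0$. Let $\varphi_k$ be any tests with $\limsup\E\varphi_k\le\alpha$ under $(P_i)$.

(a) In case (i), $\tau_*\le\tau\le(1+C/\min_in_i)\tau_*$, and $\tau=\tau_*$ if $m=1$. For every $d>0$ there is an alternative array satisfying Assumption~\ref{ass}(i) such that
\[
D_k'/\tau_*'\to d\qquad\text{and}\qquad\limsup\E'\varphi_k\le\Phi(d-z).
\]

(b) In case (ii), there is $c>0$, depending only on $h$ and the finite set of laws, with the following property. For every $\gamma\in(0,1]$ there is an alternative array with $D_k'\ge c\gamma\tau'$ for large $k$ and $\limsup\E'\varphi_k\le\alpha+\gamma$.
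\end{theorem}

Thus $D_k\asymp\tau$ is the detection boundary in both cases, even for tests that know the null laws. In case (i), if $m=1$ or $\min_in_i\to\infty$, no test can guarantee more than the power \eqref{eq:power}.

The remaining restriction on the sample sizes cannot be dropped in general. This follows from a familiar moment-matching construction; compare Vandermeulen and Scott (2019).

\begin{proposition}\label{pr:2m}
Let $h$ be fixed. Suppose that, along a segment of laws $(1-t)P+tP'$, the parameter is non-constant and takes one value at $m$ distinct points of $(0,1)$. Let $n_i<2m$ for all $i$, and take equal weights. There is $c>0$ such that any tests of level $\alpha$ have power at most $\alpha+o(1)$ against some alternatives in the segment with $D_k\ge c$.
\end{proposition}

Bernoulli laws provide such a segment for the variance, for the Gini mean difference, and for suitable bounded kernels of every degree.

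\section{Vector-valued parameters}\label{s:vec}

Let $h$ now take values in a separable real Hilbert space $\mathcal H$, with $\E\|h\|^2<\infty$ in each population. In all the definitions, replace products of elements of $\mathcal H$ by inner products. For instance, $D_k=\sum_iw_i\|\theta_i-\overline\theta\|^2$. The variables $T_k$, $Q_i$, $\zeta_i$ and $y_i$ are still real. We write $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm.

\begin{theorem}\label{th:vector}
Theorems~\ref{th:level} and~\ref{th:power} remain true in each of the following cases.

(a) $\mathcal H=\mathbb R^q$, with $m$ and $q$ fixed. The constants then depend on $\alpha$, $m$ and $q$.

(b) $\mathcal H$ is arbitrary and, for a fixed $K$, $\|\Cov(h)\|_{\HS}\le K\|\Cov(f_{i1})\|_{\HS}$ in each population. The constants then depend on $\alpha$ and $K$.
\end{theorem}

Case (a) involves no non-degeneracy condition and covers, for example, covariance and Spearman matrices. Case (b) is free of the dimension, and it always holds for means, with $K=1$.

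\section{Conclusions and future work}\label{s:concl}

With equal weights, $T_k$ behaves for large $k$ like a sum of independent variables, whatever the kernel, the design and the alternative. For non-degenerate kernels, weighting by the sample sizes and clipping the jackknife give a test that uses all the data of an unbalanced design and attains the optimal detection rate.

Some questions remain open. For $m\ge2$ and bounded sample sizes, and for degenerate kernels, the optimal rate has been found but not the optimal constant. The constant in Theorem~\ref{th:vector}(a) comes from a compactness argument and is not explicit. The choice of $\eps$ in finite samples has not been studied numerically, and dependence within samples has not been considered.

\section{Proofs}\label{s:proofs}

The letters $C$ and $c$ denote positive constants that may change from line to line, except where $c$ is an index.

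\begin{proof}[Proof of Lemma~\ref{lem:key}]
Drop the index $i$. We first show that every $f\in L^2(P^m)$ satisfies
\begin{equation}\label{eq:jensen}
\E\{U_n(f\otimes f)^2\}\ge[\E\{U_n(f)^2\}]^2 .
\end{equation}
Both sides are continuous in $f$, because $\|U_n(F)\|_2\le\|F\|_2$. So we may assume that $f$ is a linear combination of tensor products of orthonormal functions $\phi_0=1,\phi_1,\dots,\phi_J$.

To a kernel $F$ of this form, of degree $r\le n$, associate a polynomial $p_F(x)=\sum_\nu a_\nu x^\nu$ in $x_1,\dots,x_J$ by replacing $\phi_{j_1}\otimes\dots\otimes\phi_{j_r}$ with $x_{j_1}\cdots x_{j_r}$, where $x_0=1$. Clearly $p_{F\otimes F'}=p_Fp_{F'}$. The $U$-statistic of a tensor product depends only on its monomial $x^\nu$. It is the average of $n!/\{(n-|\nu|)!\,\nu!\}$ orthonormal products of functions of the observations, and different $\nu$ involve different products. Hence
\begin{equation}\label{eq:iso}
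\E\{U_n(F)^2\}=\sum_\nu a_\nu^2\,\nu!\,\frac{(n-|\nu|)!}{n!}.
\end{equation}

Let $Z$ be a vector of $J$ independent standard complex normal variables. Let $G$ be an independent gamma variable with shape $n+1$ and scale $1$, and put $W=Z/\sqrt G$. We have $\E(Z^\nu\overline Z^{\nu'})=\nu!\,I(\nu=\nu')$ and $\E G^{-j}=(n-j)!/n!$ for $j\le n$. Thus the right-hand side of \eqref{eq:iso} equals $\E|p_F(W)|^2$. Since $2m\le n$, \eqref{eq:jensen} becomes $\E|p_f(W)|^4\ge\{\E|p_f(W)|^2\}^2$, which is Jensen's inequality.

Now take $f=h-\theta+t$. Then $U_n(f)=e+t$ and $U_n(f\otimes f)=Q+2te+t^2$, so \eqref{eq:jensen} reads $\V(Q+2te)+t^4\ge(v+t^2)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Consider a symmetric quadratic form $A(\theta)=\sum_{i,j}A_{ij}\theta_i\theta_j$. Its estimator satisfies
\begin{equation}\label{eq:quad}
\sum_iA_{ii}\widehat{\theta_i^2}+\sum_{i\ne j}A_{ij}\widehat\theta_i\widehat\theta_j
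=A(\theta)+\sum_i\frac{\partial A}{\partial\theta_i}e_i+\sum_iA_{ii}Q_i+\sum_{i\ne j}A_{ij}e_ie_j .
\end{equation}
Since $\partial D_k/\partial\theta_i=2\omega_i\delta_i$, this gives the decomposition.

For $i\ne j$, the sum $(1-w_i)(1-w_j)=\sum_{a\ne i,\,b\ne j}w_aw_b$ contains every unordered pair of distinct indices at least once. It is therefore at least $\sum_{a<b}w_aw_b$, which implies $\sum_{i<j}r_ir_j\le1$. In particular,
\begin{equation}\label{eq:weights}
r_ir_j\le1\quad(i\ne j),\qquad \pi_i\le1,\qquad \sum_i\pi_i\le2 .
\end{equation}
This gives the bound on $\lambda$. For equal weights, $\pi_i=1/(k-1)$.

Finally, the variables $G_{ij}=w_iw_je_ie_j$, $i<j$, are orthogonal, with $\E G_{ij}^2=r_ir_ju_iu_j$. By Lemma~\ref{lem:key}, $u_i\le s_i$. Hence $\E R^2\le\sum_{i\ne j}r_ir_j(s_i^2+s_j^2)=2\lambda^2s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
Rescale so that $s=1$. Let $R^{(i)}=R-2\sum_{j\ne i}G_{ij}$, which does not involve $\bm X_i$. Then $\sum_i\E(R-R^{(i)})^2=2\E R^2\le4\lambda^2$. Apply \eqref{eq:cs} with $g_i=\xi_i$, $\Delta=-R$ and $\Delta_i=-R^{(i)}$. By the Cauchy--Schwarz inequality its last two terms are at most $\sqrt2\lambda$ and $2\lambda$.

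For $0<t\le1$ we have $x^2\le t^2+t^{-1}\min(x^2,|x|^3)$, so $1\le kt^2+\beta/t$. The choice $t=(2k)^{-1/2}$ gives $\beta\ge(8k)^{-1/2}$. For equal weights it follows that $\lambda\le4\beta$, and (a) is proved.

Lindeberg's condition implies $\max_is_i\to0$. The latter implies $\lambda\to0$ and thus $R\tp0$. Part (b) is now the Lindeberg--Feller theorem for $\sum_i\xi_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:ui}]
Let $F_{ic}=f_{ic}/(n_i^cv_i)^{1/2}$, so that $\|F_{ic}\|_2\le1$ by \eqref{eq:var}. The Hoeffding decomposition gives
\begin{equation}\label{eq:hoef}
\frac{e_i}{\sqrt{v_i}}=\sum_{c=1}^m\binom mcn_i^{c/2}U_{n_i}(F_{ic}),\qquad
\frac{Q_i}{v_i}=\sum_{c,c'=1}^m\binom mc\binom m{c'}n_i^{(c+c')/2}U_{n_i}(F_{ic}\otimes F_{ic'}).
\end{equation}
All the kernels here are canonical. By \eqref{eq:mom} and Lemma~\ref{lem:key}, for any law $P_i$,
\begin{equation}\label{eq:two}
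v_i\le\|Q_i\|_2\le C_mv_i .
\end{equation}
The order of $s_i^2$ follows from \eqref{eq:two} and Lemma~\ref{lem:key}. That lemma also gives
\[
|Q_i+2te_i|/\|Q_i+2te_i\|_2\le|Q_i|/v_i+\sqrt2\,|e_i|/\sqrt{v_i},
\]
so it is enough to study the two variables in \eqref{eq:hoef}.

The $F_{ic}^2$ are uniformly integrable, and the $F_{ic}$ are bounded in $L^p$ if the $h-\theta_i$ are. In case (i), this holds because $n_i^cv_i\ge\sigma_i^2$ and $f_{ic}$ is a fixed linear combination of conditional expectations of $h-\theta_i$. In case (ii), it holds because $|F_{ic}|\le|f_{ic}|/\|f_{ic}\|_2$ whenever $f_{ic}\ne0$. The claim about $L^p$ now follows from \eqref{eq:mom}.

For uniform integrability, fix $a>0$. Truncate $F_{ic}$ at a sufficiently high level, independent of $i$, $k$ and $n_i$, and project onto the canonical kernels. This writes $F_{ic}$ as the sum of a uniformly bounded canonical kernel and a canonical kernel of $L^2$ norm at most $a$. By \eqref{eq:mom}, each variable in \eqref{eq:hoef} is the sum of one that is bounded in $L^4$ and one with $L^2$ norm at most $C_ma$. As $a$ is arbitrary, the squares are uniformly integrable.
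\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
With $\rho=\max_is_i/s$ we have $\beta\le\max_i\E\{(\xi_i/s_i)^2\min(1,\rho|\xi_i/s_i|)\}$. The first two claims follow from Proposition~\ref{pr:ui}, Lemma~\ref{lem:dec} and Theorem~\ref{th:clt}. In case (i), \eqref{eq:var} gives $v_i\asymp1/n_i$. Hence $u_i\asymp(1-w_i)/N$ and $u_ib_i\asymp w_i(\theta_i-\overline\theta)^2/N$. At most one weight exceeds $1/2$. Therefore $N^2s^2\asymp k+ND_k$, while $N^2s_i^2\le C\{1+n_i(\theta_i-\overline\theta)^2\}$.
\end{proof}

Before proving Theorem~\ref{th:level} we expand $y$. Applying \eqref{eq:quad} to each $b_i$ gives the identity $y=b+\zeta+\chi+\eta$ in $\mathbb R^k$, where
\[
\chi_i=2\delta_i\Big(\omega_ie_i-w_i\sum_{j\ne i}w_je_j\Big),\qquad
\eta_i=-2\sum_{j\ne i}G_{ij}+r_i\sum_{j\ne i}r_j\zeta_j+r_i\sum_{\substack{j\ne l\\ j,l\ne i}}G_{jl}.
\]

\begin{lemma}\label{lem:mom}
Let $A=\sum_i\pi_i\tau_i^2$. Then $A\le2\mu^2\tau^2$, $\sum_ib_i\le2D_k$, and
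\[
\E R^2\le2A,\qquad \E|\eta|^2\le7A,\qquad
\E\Big\{\sum_i(\xi_i-\zeta_i)\Big\}^2\le8\mu\tau D_k,\qquad \E|\chi|^2\le16\mu\tau D_k .
\]
\end{lemma}

\begin{proof}
The bound on $A$ follows from \eqref{eq:weights}. By Jensen's inequality, $b_i\le w_i\sum_jw_j(\theta_i-\theta_j)^2$, so $\sum_ib_i\le2D_k$. By Lemma~\ref{lem:key}, $u_i\le\tau_i$. Hence, for $i\ne j$ and every $x$,
\begin{equation}\label{eq:facts}
\E G_{ij}^2\le r_ir_j\tau_i\tau_j,\qquad \omega_j\E(xe_j)^2\le\tau_jx^2 .
\end{equation}
In particular $\sum_{i\ne j}\E G_{ij}^2\le A$, which bounds $\E R^2$.

The three sums in $\eta_i$ are orthogonal. After summation over $i$, the second moment of the first is at most $4A$. That of the second is $\sum_{i\ne j}r_i^2r_j^2\tau_j^2\le A$, by \eqref{eq:weights}. That of the third is at most
\[
2\sum_i\Big(\sum_{j\ne i}r_ir_j\tau_j\Big)^2\le2\sum_i\pi_i\sum_{j\ne i}r_ir_j\tau_j^2\le2A .
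\]
Finally, \eqref{eq:facts} gives $\E(\xi_i-\zeta_i)^2\le4b_i\tau_i$ and $\E\chi_i^2\le4b_i(\tau_i+\sum_{j\ne i}r_ir_j\tau_j)\le8\mu\tau b_i$. Summing over $i$ ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:level}]
Rescale so that $\tau=1$. Under $H_0$ we have $T_k=\sum_i\zeta_i-R$, $y=\zeta+\eta$ and $A=\lambda^2$. Constants in this proof depend only on $\alpha$. We may assume that $\beta+\lambda$ is below a small constant, since otherwise the bounds are trivial.

\emph{Truncation.} Let $\bar\zeta_i=\zeta_iI(|\zeta_i|\le1)$, $V_i=\bar\zeta_i^2-\E\bar\zeta_i^2$ and $V=\sum_iV_i$. Each of the numbers
\[
\Prob(\bar\zeta\ne\zeta),\qquad\sum_i|\E\bar\zeta_i|,\qquad1-\sum_i\E\bar\zeta_i^2,\qquad\sum_i\E|\bar\zeta_i|^3,\qquad\E V^2
\]
lies in $[0,\beta]$. By Chebyshev's inequality, $\Prob(|\bar\zeta|<3/4)\le C\beta$ and $\Prob(|\eta|>1/4)\le C\lambda^2$. So the event $\Omega_0=\{\bar\zeta=\zeta,\ |y|\ge1/2\}$ has probability at least $1-C(\beta+\lambda^2)$.

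\emph{Linearization.} Let $\psi(t)=\max(\sqrt t,1/2)$ for $t\ge0$. Both $\psi$ and $x\mapsto\psi(|x|^2)$ are $1$-Lipschitz, and $|\psi(t)-(1+t)/2|\le(t-1)^2/2$. Therefore
\[
\Gamma=\psi(|\bar\zeta+\eta|^2)-1-V/2\qquad\text{satisfies}\qquad|\Gamma|\le|\eta|+V^2+2\beta .
\]
Put
\[
g_i=\bar\zeta_i-\E\bar\zeta_i-zV_i/2,\qquad W=\sum_ig_i,\qquad\Delta=\sum_i\E\bar\zeta_i-R-z\Gamma .
\]
On $\Omega_0$, the inequality $T_k\le z|y|$ is equivalent to $W+\Delta\le z$. The $g_i$ are independent, centred and bounded by $C$. Also $\sum_i\E|g_i|^3\le C\beta$, and $\sigma^2=\E W^2$ satisfies $|\sigma^2-1|\le C\beta$.

\emph{The two error terms.} H\"older's inequality gives $\sum_i\E|g_iV_i|\le C\beta$. By independence,
\[
\E(W^2V^2)\le\sum_i\E(g_i^2V_i^2)+\sigma^2\E V^2+2\Big(\sum_i\E|g_iV_i|\Big)^2\le C\beta .
\]
Since $2|W|\le1+W^2$, we obtain $\E(|W|V^2)\le C\beta$. With Lemma~\ref{lem:mom}, this yields $\E|W\Delta|\le C(\beta+\lambda)$.

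Let $\eta^{(i)}$ and $R^{(i)}$ be the conditional expectations of $\eta$ and $R$ given all samples but $\bm X_i$. Let $\bar\zeta^{(i)}$ be $\bar\zeta$ with its $i$th coordinate set to zero. Define
\[
\Gamma_i=\psi(|\bar\zeta^{(i)}+\eta^{(i)}|^2)-1-(V-\bar\zeta_i^2)/2,\qquad
\Delta_i=\sum_j\E\bar\zeta_j-R^{(i)}-z\Gamma_i .
\]
These variables do not involve $\bm X_i$. The two Lipschitz properties give
\[
|\Gamma-\Gamma_i|\le|\eta-\eta^{(i)}|+\tfrac32\bar\zeta_i^2+2|\bar\zeta_i|\,|\eta^{(i)}| .
\]
Each coordinate of $\eta$ is a linear combination of the orthogonal variables $\zeta_j$ and $G_{jl}$, and $\eta-\eta^{(i)}$ retains those that involve the index $i$. Hence $\sum_i\E|\eta-\eta^{(i)}|^2\le2\E|\eta|^2\le14\lambda^2$. In the same way, $\sum_i\E(R-R^{(i)})^2\le4\lambda^2$. By the Cauchy--Schwarz inequality these two terms contribute at most $C\lambda$ to $\sum_i\E|g_i(\Delta-\Delta_i)|$. For the others, $\sum_i\E(|g_i|\bar\zeta_i^2)\le C\beta$ and, by independence,
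\[
\sum_i\E(|g_i\bar\zeta_i|\,|\eta^{(i)}|)\le\E|\eta|\sum_i\E|g_i\bar\zeta_i|\le C\lambda .
\]

Now apply \eqref{eq:cs} to $(W+\Delta)/\sigma$ at the point $z/\sigma$. Since $|\Phi(z/\sigma)-\Phi(z)|\le C\beta$, the first bound follows.

\emph{Clipping.} If $\Omega_0$ occurs, $\max_i|\zeta_i|\le\eps/4$ and $|\eta|\le\eps/4$, then $\max_i|y_i|\le\eps|y|$ and so $\widehat\tau=|y|$. The last two conditions fail with probability at most $16\eps^{-2}\{\Lambda(\eps/4)+7\lambda^2\}$. This gives the second bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:rsj}]
Let $B^2=\sum_i\E Q_i^2$, and let $\bar e$ and $\bar Q$ be the averages of the $e_i$ and the $Q_i$. Under $H_0$, $\widehat l_i$ equals $Q_i-2\bar ee_i$ plus a term that does not depend on $i$. With $Q=(Q_i)$ and $e=(e_i)$, it follows that
\[
\big|\sqrt{k-1}\,S-|Q|\big|\le\sqrt k\,|\bar Q|+2|\bar e|\,|e| .
\]
The right-hand side has expectation at most $B/\sqrt k+2k^{-1}\sum_iv_i\le3B/\sqrt k$, by Lemma~\ref{lem:key}. By Raikov's theorem, $|Q|/B\tp1$. As $s=(k-1)B/k^2$, we obtain $S/(\sqrt k\,s)\tp1$, and Theorem~\ref{th:clt} applies.
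\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:power}]
Rescale so that $\tau=1$. For $x\in\mathbb R^k$ let $H_t(x)=\{\sum_i\min(x_i^2,t^2)\}^{1/2}$. This function is even, subadditive and bounded by $|x|$. Moreover $H_t(b)^2\le t\sum_ib_i\le2tD_k$. Hence
\[
\widehat\tau\le H_{\eps\widehat\tau}(y)\le|y-b|+(2\eps\widehat\tau D_k)^{1/2},
\]
and therefore, for every $a\in(0,1)$,
\begin{equation}\label{eq:upper}
(1-a)\widehat\tau\le|y-b|+\eps D_k/(2a).
\end{equation}

(a) We may assume $D_k\ge1$. If $T_k\le z\widehat\tau$, then \eqref{eq:upper} with $a=1/2$ gives $D_k/2\le|T_k-D_k|+2z|y-b|$. By Lemma~\ref{lem:mom}, the right-hand side has second moment at most $C_\alpha D_k$. Markov's inequality gives the claim.

(b) By passing to subsequences we may assume that $D_k\to d\in[0,\infty]$. If $d=\infty$, use (a). Let $d<\infty$. The hypotheses imply Lindeberg's condition for the $\zeta_i$. Hence $\mu\to0$, $\sum_i\zeta_i\tl\mathcal N(0,1)$ and $|\zeta|\tp1$. Lemma~\ref{lem:mom} then shows that $T_k\tl\mathcal N(d,1)$ and $|\chi+\eta|\tp0$.

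It remains to prove that $\widehat\tau\tp1$. Taking $a=\sqrt\eps$ in \eqref{eq:upper} gives $\widehat\tau\le1+o_{\Prob}(1)$. For fixed $x\in(1/2,1)$, we have $0\le\E\{|\zeta|^2-H_{\eps x}(\zeta)^2\}\le\Lambda(\eps/4)\to0$. Consequently
\[
H_{\eps x}(y)\ge H_{\eps x}(\zeta)-|\chi+\eta|-(2\eps D_k)^{1/2}\tp1 .
\]
Thus $H_{\eps x}(y)\ge x$, and so $\widehat\tau\ge x$, with probability tending to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
We have $\Lambda(t)\le\max_i\E\{(\zeta_i/\tau_i)^2I(|\zeta_i/\tau_i|>t/\mu)\}$, so the first claim follows from Proposition~\ref{pr:ui}. In case (i) with $w_i\asymp n_i/N$, $\tau_i\asymp(1-w_i)/N$. Hence $\tau\asymp\sqrt k/N$ and $\mu=O(k^{-1/2})$. With bounded $p$th moments, $\eps^{-2}\Lambda(\eps/4)\le C\eps^{-p}\mu^{p-2}=o(k^{-1/2})$. Under $H_0$, Corollary~\ref{cor:clt} gives $\beta+\lambda=O(k^{-1/2})$. Now apply Theorem~\ref{th:level}.
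\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
In both parts we draw the alternative at random and bound the average power. We also show that the required separation holds on a set of draws whose probability tends to one. The draw of least power in this set then has the stated properties. We write $D(x)=\sum_{i<j}w_iw_j(x_i-x_j)^2$. Its square root is a seminorm, and $D(x)\le2\sum_i\omega_ix_i^2$.

(a) The term $c=c'=1$ in \eqref{eq:hoef} contributes $a_i^2$ to $\tau_i^2$. The other terms are orthogonal to it and are absent if $m=1$. By \eqref{eq:mom}, they contribute $O(\omega_i^2n_i^{-3})$. This proves the comparison of $\tau$ and $\tau_*$, and shows that $a_i\asymp\tau_i$.

Let $c_i=da_i/\tau_*$, so that $\sum_ic_i^2=d^2$ and $\max_ic_i\to0$. Choose $M\to\infty$ with $M^8\max_ic_i^2\to0$. Let $g_i$ be $f_{i1}I(|f_{i1}|\le M)$, centred and scaled to unit variance. For large $k$, $|g_i|\le CM$, and $\E(g_if_{i1})/\sigma_i\to1$ uniformly in $i$. Put $t_i=c_i^{1/2}\binom{n_i}2^{-1/4}$. Draw independent random signs $S_i$ and let $dP_i'=(1+S_it_ig_i)\,dP_i$. These densities tend to $1$ uniformly, and the $h-\theta_i$ are bounded in $L^2$. Hence $\sigma_i'/\sigma_i\to1$ uniformly, Assumption~\ref{ass}(i) is preserved, and $\tau_*'/\tau_*\to1$.

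With $x_i=mt_i\sigma_i$, we have, uniformly in $i$ and in the signs,
\[
\theta_i'-\theta_i=\sum_{c=1}^m\binom mc(S_it_i)^c\,\E(f_{ic}\,g_i^{\otimes c})=S_ix_i\{1+o(1)\}.
\]
Here $\omega_ix_i^2=a_ic_i$ and $\sum_ia_ic_i=d\tau_*$. Thus $D((S_ix_i)_i)=d\tau_*-\sum_{i\ne j}w_iw_jS_iS_jx_ix_j$. By \eqref{eq:weights}, the last sum has second moment at most $4\max_i(a_ic_i)^2=o(\tau_*^2)$. By the seminorm property, $D_k'/\tau_*'\to d$ uniformly on a set of signs whose probability tends to one.

The likelihood ratio averaged over the signs is $L_k=\prod_i(1+Y_i+Y_i^*)$. Here $Y_i=t_i^2\sum_{j<l}g_i(X_{ij})g_i(X_{il})$, and $Y_i^*$ collects the products of even order at least four. Both are centred under $H_0$. By \eqref{eq:mom} and $n_it_i^2\le2c_i$,
\[
\E Y_i^2=c_i^2,\qquad\E Y_i^4\le CM^8c_i^4,\qquad
\E(Y_i^*)^2=\sum_{l\ge2}\binom{n_i}{2l}t_i^{4l}\le Cc_i^4 .
\]
So the $Y_i$ satisfy Lyapunov's condition and $\sum_i\E(Y_i^*)^2\to0$. Expanding the logarithm gives $\log L_k=\sum_iY_i-d^2/2+o_{\Prob}(1)$. Therefore $L_k\tl L=\exp(dZ-d^2/2)$, with $Z$ standard normal. As $\E L_k=\E L=1$, the $L_k$ are uniformly integrable. With $a=\exp(dz-d^2/2)$, the average power satisfies
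\[
\limsup\E(\varphi_kL_k)\le a\alpha+\E(L-a)_+=\Phi(d-z).
\]

(b) Consider one law $P$ of the finite set, with parameter $\theta$ and Hoeffding components $f_c$. Let $r$ be the least index with $f_r\ne0$. By polarization and density, there is a centred $g$ with $|g|\le1$ and $\E(f_rg^{\otimes r})\ne0$. For each $i$ with $P_i=P$, let $dP_i^*=(1+tn_i^{-1/2}g)\,dP$, where $t\le1/2$ is a small positive constant. Expanding as in (a), the resulting change $x_i$ of the parameter satisfies $x_i^2\asymp n_i^{-r}\asymp v_i$.

Next, $h-\theta$ is a sum of $P$-canonical kernels of degree at least $r$. Integrating an argument of such a kernel against $P_i^*$ multiplies its $L^2$ norm under $P$ by at most $n_i^{-1/2}$. So, under $P_i^*$, the conditional expectation of $h-\theta$ given $c$ arguments has second moment $O(n_i^{-(r-c)_+})$. By \eqref{eq:var}, the variance of $\widehat\theta_i$ under $P_i^*$ is $O(n_i^{-r})=O(v_i)$.

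Let $u=(u_i)$ and $\rho_i=\gamma u_i/|u|$, so that $\max_i\rho_i\to0$. Draw independent Bernoulli variables $B_i$ with means $\rho_i$. Set $P_i'=P_i^*$ if $B_i=1$, and $P_i'=P_i$ otherwise. By \eqref{eq:two}, $\tau'\le C|u|$ for every draw. Moreover,
\[
D_k'=\sum_i\omega_iB_ix_i^2-\sum_{i\ne j}w_iw_jB_iB_jx_ix_j .
\]
The first sum has mean of order $\gamma|u|$ and variance at most $C\sum_i\rho_iu_i^2=o(|u|^2)$. The second has mean absolute value at most $(\max_j\rho_j)\sum_i\omega_i\rho_ix_i^2=o(|u|)$. Hence $D_k'\ge c\gamma\tau'$ with probability tending to one.

The averaged likelihood ratio has second moment at most
\[
\prod_i\big[1+\rho_i^2\{(1+t^2/n_i)^{n_i}-1\}\big]\le e^{\gamma^2}.
\]
The total variation distance between the mixture and the null law is thus at most $(e^{\gamma^2}-1)^{1/2}/2\le\gamma$, which bounds the average power as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:2m}]
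Let $t_1<\dots<t_m$ be the given points, and choose $0<t_0'<t_1<t_1'<\dots<t_m<t_m'<1$. The divided difference at these $2m+1$ points has coefficients of alternating signs and annihilates the polynomials of degree less than $2m$. Its two parts, once normalized, are probability laws with supports $\{t_j\}$ and $\{t_j'\}$ and with the same first $2m-1$ moments.

Draw $t$ independently for each population from one of these laws. The law of $\bm X_i$ is a polynomial in $t$ of degree at most $n_i$, so the data have the same distribution in both cases. With the first law $H_0$ always holds, so the average power under the second is at most $\alpha$. The parameter is a non-constant polynomial of degree at most $m$, so it is not constant on the $m+1$ points $t_j'$. Under the second law $D_k$ therefore converges in probability to a positive number, and the result follows.
\end{proof}

The proof of Theorem~\ref{th:vector}(a) needs a substitute for Jensen's inequality. For a real polynomial $p=\sum_\nu a_\nu x^\nu$, let $[p]^2=\sum_\nu\nu!\,a_\nu^2$, and let $\langle\cdot,\cdot\rangle$ be the associated inner product. The use of derivations on an ultrapower below is borrowed from Erman et al.\ (2019). The quantity $\kappa$ is a form of the eigenregularity of De and Servedio (2014).

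\begin{lemma}\label{lem:sos}
There is $c_{m,q}>0$ such that $[\sum_{l=1}^qp_l^2]\ge c_{m,q}\sum_{l=1}^q[p_l]^2$ for all real polynomials $p_1,\dots,p_q$ of degree at most $m$, in any number of variables.
\end{lemma}

\begin{proof}
Let $\mathcal S_j$ be the completion of the homogeneous polynomials of degree $j$ in $x_1,x_2,\dots$. An element of $\mathcal S_j$ corresponds to a symmetric tensor, and its norm is $\sqrt{j!}$ times the Hilbert--Schmidt norm of that tensor. Multiplication is the symmetrized tensor product, so it is bounded from $\mathcal S_j\times\mathcal S_l$ to $\mathcal S_{j+l}$. The adjoint of multiplication by $a\in\mathcal S_j$ is the differential operator $a(\partial)$.

For $j\ge1$, let $\kappa(a)$ be the supremum of $\langle a,bb'\rangle$ over unit vectors $b\in\mathcal S_r$ and $b'\in\mathcal S_{j-r}$, $0<r<j$, with $\kappa(a)=0$ if $j=1$. For homogeneous $f$ and $g$,
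\begin{equation}\label{eq:leib}
\big[a(\partial)(fg)-f\,a(\partial)g-g\,a(\partial)f\big]\le C\kappa(a)[f][g],
\end{equation}
where $C$ depends only on the degrees. To see this, consider the term in Leibniz's formula in which $r$ derivatives fall on $f$ and $j-r$ on $g$, with $0<r<j$. Up to a constant, its tensor is the symmetrization of $F^\top A_rG$. Here $A_r$ is the tensor of $a$ viewed as a matrix with $r$ row indices, and $F$ and $G$ are the tensors of $f$ and $g$ with $r$ and $j-r$ row indices. We have $\|F^\top A_rG\|_{\HS}\le\|F\|_{\HS}\|A_r\|_{\rm op}\|G\|_{\HS}$. Since the tensor of $a$ is symmetric, $\|A_r\|_{\rm op}\le C\kappa(a)$. This proves \eqref{eq:leib}.

Fix a free ultrafilter on $\mathbb N$. Let $\mathcal A_j$ be the Hilbert space of bounded sequences in $\mathcal S_j$, modulo those whose norm tends to zero along the ultrafilter. Then $\mathcal A=\bigoplus_j\mathcal A_j$ is a commutative graded algebra with $\mathcal A_0=\mathbb R$. If the lemma were false, a sequence of normalized counterexamples would give elements $p_l\in\mathcal A$, not all zero, with
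\begin{equation}\label{eq:rel}
p_1^2+\dots+p_q^2=0 .
\end{equation}
Choose such a relation in which the largest degree $d$ of the $p_l$ is minimal. Then $d\ge1$. Keeping only the components of degree $d$, we may assume that all $p_l\in\mathcal A_d$.

For $j\ge1$, let $\mathcal V_j\subset\mathcal A_j$ be the orthogonal complement of all products of two homogeneous elements of positive degree. If $a\in\mathcal V_j$, then $\kappa$ of a representing sequence tends to zero along the ultrafilter. By \eqref{eq:leib}, the adjoint $\partial_a$ of multiplication by $a$ is a derivation of $\mathcal A$, and it lowers degrees by $j$. By induction on the degree, the products $af$ with $a\in\mathcal V_j$, $f\in\mathcal A_{d-j}$ and $1\le j\le d$ span a dense subspace of $\mathcal A_d$. Hence $\partial_ap_l\ne0$ for some such $a$ and some $l$.

Let $t\ge1$ be the largest integer for which some $\partial_a^tp_l$ is non-zero. Applying $\partial_a^{2t}$ to \eqref{eq:rel} gives $\binom{2t}t\sum_l(\partial_a^tp_l)^2=0$. This is a relation of smaller degree, a contradiction.
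\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:vector}]
Identity \eqref{eq:quad} and the orthogonality relations hold with inner products. Apart from these, the proofs of Lemma~\ref{lem:mom} and Theorems~\ref{th:level} and~\ref{th:power} use the kernel only through \eqref{eq:facts}. Let $\Sigma_i=\Cov(e_i)$. For $i\ne j$,
\[
\E\langle e_i,e_j\rangle^2=\operatorname{tr}(\Sigma_i\Sigma_j)\le\|\Sigma_i\|_{\HS}\|\Sigma_j\|_{\HS},\qquad
\E\langle x,e_j\rangle^2\le\|\Sigma_j\|_{\HS}\|x\|^2 .
\]
So \eqref{eq:facts} holds up to constant factors as soon as $\|\Sigma_i\|_{\HS}\le C\|Q_i\|_2$.

(a) By \eqref{eq:iso}, for kernels $F$ of degree at most $2m\le n$, the ratio of $\|U_n(F)\|_2$ to $[p_F(\cdot/\sqrt n)]$ lies between two positive constants depending only on $m$. Lemma~\ref{lem:sos} and the density argument used for \eqref{eq:jensen} therefore give
\[
\Big\|U_n\Big(\sum_lF_l\otimes F_l\Big)\Big\|_2\ge c\sum_l\|U_n(F_l)\|_2^2
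\]
for all $F_1,\dots,F_q\in L^2(P^m)$, with $c$ depending only on $m$ and $q$. Taking the coordinates of $h-\theta_i$ yields $\|Q_i\|_2\ge c\operatorname{tr}\Sigma_i\ge c\|\Sigma_i\|_{\HS}$.

(b) Applying \eqref{eq:var} to each kernel $\langle x,h\rangle$ gives $0\preceq\Sigma_i\preceq(m/n_i)\Cov(h)$. The second-order Hoeffding component of $Q_i$ has $L^2$ norm $m^2\binom{n_i}2^{-1/2}\|\Cov(f_{i1})\|_{\HS}$, and this is at most $\|Q_i\|_2$. Hence $\|\Sigma_i\|_{\HS}\le K\|Q_i\|_2$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Akritas, M.~G. and Papadatos, N. (2004). Heteroscedastic one-way ANOVA and lack-of-fit tests. \emph{J. Amer. Statist. Assoc.} 99, 368--382.
\item Aldaz, J.~M., Bravo, A. and Render, H. (2024). The apolar inner product and a Bombieri type inequality for polynomials. arXiv:2403.10584.
\item Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.} 14, 187--214.
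\item Beauzamy, B., Bombieri, E., Enflo, P. and Montgomery, H.~L. (1990). Products of polynomials in many variables. \emph{J. Number Theory} 36, 219--245.
\item Bentkus, V., Bloznelis, M. and G\"otze, F. (1996). A Berry--Ess\'een bound for Student's statistic in the non-i.i.d.\ case. \emph{J. Theoret. Probab.} 9, 765--796.
\item Boos, D.~D. and Brownie, C. (1995). ANOVA and rank tests when the number of treatments is large. \emph{Statist. Probab. Lett.} 23, 183--191.
\item Chen, L.~H.~Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} 13, 581--599.
\item De, A. and Servedio, R.~A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. \emph{Proc. 46th ACM Symposium on Theory of Computing}.
\item Erman, D., Sam, S.~V. and Snowden, A. (2019). Big polynomial rings and Stillman's conjecture. \emph{Invent. Math.} 218, 413--439.
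\item Guerre, E. and Wang, Y. (2026). Aggregating many estimators using estimated weights. arXiv:2609.19415.
\item Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Huber, P.~J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\item Ingster, Yu.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Jim\'enez-Gamero, M.~D. and Franco-Pereira, A.~M. (2021). Testing the equality of a large number of means of functional data. \emph{J. Multivariate Anal.} 185, 104778.
\item Kline, P., Saggio, R. and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.
\item Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. \emph{Electron. J. Stat.} 6, 91--122.
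\item Mei, T., Wang, C. and Yao, J. (2024). Many-sample tests for the equality and the proportionality hypotheses between large covariance matrices. arXiv:2409.06296.
\item Romero-Madro\~nal, M., Jim\'enez-Gamero, M.~D. and Milo\v sevi\'c, B. (2026). Hypothesis testing for estimable parameters with missing data: available cases or complete cases? arXiv:2611.14660.
\item Romero-Madro\~nal, M., Sillero-Denamiel, M.~R. and Jim\'enez-Gamero, M.~D. (2025). Testing the equality of estimable parameters across many populations. arXiv:2510.06763.
\item Serfling, R.~J. (1980). \emph{Approximation Theorems of Mathematical Statistics}. Wiley.
\item Vandermeulen, R.~A. and Scott, C.~D. (2019). An operator theoretic approach to nonparametric mixture models. \emph{Ann. Statist.} 47, 2704--2733.
\item Zhan, D. and Hart, J.~D. (2014). Testing equality of a large number of densities. \emph{Biometrika} 101, 449--464.
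\end{list}}

\appendix
\section{Classical results}

\subsection*{$U$-statistics}
A kernel is \emph{canonical} if its integral in any one argument vanishes. The $U$-statistics of canonical kernels of different degrees are orthogonal. A symmetric $h\in L^2(P^m)$ with mean $\theta$ has the Hoeffding decomposition $h-\theta=\sum_{\emptyset\ne S\subset\{1,\dots,m\}}f_{|S|}(x_S)$, where each $f_c$ is symmetric and canonical. Moreover (Serfling, 1980, Chapter 5),
\begin{equation}\label{eq:var}
\V\{U_n(h)\}=\sum_{c=1}^m\binom mc^2\binom nc^{-1}\E f_c^2\le\frac mn\V(h).
\end{equation}
For a canonical kernel $F$ of degree $c\le n$ and $p\ge2$,
\begin{equation}\label{eq:mom}
\|U_n(F)\|_p\le C_{c,p}\,n^{-c/2}\|F\|_p .
\end{equation}
This follows by symmetrizing $F$ and applying $c$ times the bound $\|\sum_jd_j\|_p^2\le C_p\sum_j\|d_j\|_p^2$ for martingale differences. That bound is a consequence of Burkholder's inequality (Hall and Heyde, 1980, Chapter 2).

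\subsection*{Normal approximation}
Let $g_i=g_i(\bm X_i)$ be centred, with $\sum_i\E g_i^2=1$, and let $W=\sum_ig_i$. Let $\Delta$ be a function of all the samples, and let $\Delta_i$ be a function of the samples other than $\bm X_i$. Theorem 2.1 of Chen and Shao (2007) gives
\begin{equation}\label{eq:cs}
\sup_x|\Prob(W+\Delta\le x)-\Phi(x)|\le6.1\sum_i\E\min(g_i^2,|g_i|^3)+\E|W\Delta|+\sum_i\E|g_i(\Delta-\Delta_i)| .
\end{equation}
By the Lindeberg--Feller theorem, the $g_i$ satisfy Lindeberg's condition if and only if $\max_i\E g_i^2\to0$ and $W\tl\mathcal N(0,1)$. In that case Raikov's theorem gives $\sum_ig_i^2\tp1$.

\end{document}
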